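\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}

\newcommand{\ve}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\poly}{\mathrm{poly}(n)}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Sch}{\mathbb{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Cone-Restricted Equipartition for Bipartite Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended conditional min-entropy of a bipartite channel is defined by an optimization over superchannels. George and Chitambar restricted this optimization to cones of bounded Schmidt number and argued that doing so changes the many-copy limit of the smoothed entropy. They left open what the unrestricted limit is. We show that for every finite-dimensional bipartite channel and every smoothing parameter in $(0,1)$, it is given by a single-letter convex program. We then bound the restricted quantity when the Schmidt number grows as $2^{nR}$. Our bounds meet at every rate $R$ for all bipartite unitaries and for all isometries in which only Bob has an input. In particular, the separable cone suffices for every unitary that preserves the local dimensions. For an arbitrary channel, we show that the unrestricted limit can only be recovered if $R$ is at least the entanglement cost of some optimal input, and this threshold is exact for a family of subspace tests. Finally, we construct channels that require the maximal rate, with a gap within one bit of the largest that their dimensions allow. One of them is a measurement implemented by local operations and one-way classical communication.
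\end{abstract}

\tableofcontents

\section{Introduction}

An asymptotic equipartition property (AEP) identifies the entropy that a one-shot measure turns into on many independent copies. The basic quantum example is the smoothed conditional min-entropy of a state, whose rate is the conditional von Neumann entropy \cite{TCR}. Since the min-entropy is determined by the support function of the set of channels, it has an analogue one level higher. Replacing the state by a bipartite channel $\Phi:A_0B_0\to A_1B_1$, and channels by superchannels, gives Gour's extended conditional min-entropy \cite{Gour19}.

George and Chitambar \cite{GC} asked how much of this theory depends on the positive semidefinite cone. They showed that the AEP for states can fail when the optimization is confined to operators whose Schmidt number grows at less than the maximal rate, which they call an \emph{anti-standard AEP}. They also showed that the separable cone is enough for classical-quantum states. To treat the extended min-entropy they introduced $k$-entanglement-breaking superchannels, generalizing \cite{CC}, and stated anti-standard AEPs with the identity channel as witness. These statements compare two limits, neither of which was known for a general channel. Finding the unrestricted one is posed as an open problem in the conclusion of \cite{GC}.

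In this work we solve that problem and use the solution to find out how far the anti-standard AEP for channels can be pushed. The picture is quite different from that for states. A unitary that preserves the local dimensions needs no entanglement in the superchannel, however entangled its Choi operator is. Thus the identity channel cannot serve as a witness, and this step of \cite{GC} needs repair. We provide witnesses that work at every rate below the maximal one. When all four systems have dimension $d$, this establishes the range of rates $R<2\log d$ asserted in \cite{GC}. It also doubles the range $R<\log d$ asserted there for the entropy with $A$ and $B$ exchanged. One of our witnesses has a classical output and a separable Choi operator, so neither property makes the separable cone sufficient for channels.

The closest earlier AEP is that of Gour and Wilde for the min-entropy of a point-to-point channel \cite{GW}, which corresponds to trivial $B_0$ and $A_1$. Badhani and Das \cite{BD} prove an AEP for tele-covariant channels, for a different conditional min-entropy. The AEP for the max-relative entropy between channels has recently been studied for a fixed pair \cite{Gour26,SS} and for families of free channels \cite{GJL}. In those works the dominating map is a multiple of a channel. In the dual program of the extended min-entropy it may weight the inputs on $B_0$ unevenly, and our formula has an additional term as a result.

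Several of our methods are borrowed. Cutting a Stinespring isometry with Schur--Weyl projectors comes from the quantum reverse Shannon theorem \cite{BDHSW}, and the conditionally typical projectors we use appear in \cite{FBB}. We construct superchannels from state merging \cite{HOW}, and the resulting formula is reminiscent of the environment-assisted capacity \cite{SVW}. Our entanglement cost bound combines a de Finetti argument in the style of \cite{LW} with the recent strong converse for entanglement dilution \cite{Wyd,Schmitt}.

\begin{tcolorbox}[breakable,sharp corners,boxrule=0pt]
\emph{Summary of Main Results.} All systems are finite-dimensional, $A=A_0A_1$, $B=B_0B_1$, and the smoothing parameter is any $\ve\in(0,1)$.
\begin{enumerate}
\item For every bipartite channel, the rate of the smoothed extended min-entropy is
\[
\min_{\rho_{A_0B_0}}\big[D(\rho_{B_0}\|\pi_{B_0})+H(B_1|AB_0)_{\omega}\big],\qquad \omega=\rho^{1/2}J_\Phi\rho^{1/2},
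\]
where $J_\Phi$ is the Choi operator and $\pi$ is maximally mixed (Theorem~\ref{thm:aep}).
\item With Schmidt number at most $2^{nR}$, replacing $H(B_1|AB_0)$ by $\max\{H(B_1|AB_0),-H(B_0)-R\}$ gives a lower bound for every channel (Proposition~\ref{prop:lower}).
\begin{itemize}
\item The bound is the exact limit for all unitaries and for all isometries with trivial $A_0$ (Corollary~\ref{cor:iso}).
\item The separable cone suffices for all unitaries with $d_{B_1}\le d_{B_0}$.
\end{itemize}
\item For every channel, recovering the unrestricted limit requires $R\ge E_C(\rho)$ for some minimizer $\rho$ in Item 1, where $E_C$ is the entanglement cost (Theorem~\ref{thm:cost}). This threshold is exact for a family of subspace tests (Proposition~\ref{prop:test}).
\item Let $N=\min\{d_A,d_B\}$ and $R<\log N$. The restriction raises the entropy rate by at most $\log N-R$ (Proposition~\ref{prop:ceiling}). If $d_{A_1}\le d_{A_0}=d_{B_0}=d_{B_1}$, there is a channel for which the increase is positive and at least $\log N-R-1$ at every such $R$ (Theorem~\ref{thm:witness}).
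\end{enumerate}
\end{tcolorbox}

\section{Notation \& Background}

Logarithms are to base two, $d_C$ is the dimension of a system $C$, and $\pi_C=I_C/d_C$. Subscripts on an operator denote its marginals, and $\|\cdot\|$ is the operator norm. We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and $x_+=\max\{x,0\}$, and $h_2$ is the binary entropy. The symbol $\poly$ stands for a polynomial that depends only on the single-copy dimensions and may change from line to line. With $\ket{\phi^+}=\sum_i\ket{ii}$, the Choi operator of a map is $J_\Phi=(\mathrm{id}\otimes\Phi)(\proj{\phi^+})$.

\subsection{The Extended Min-Entropy and Its Restrictions}

The cone $\Ent_k=\Ent_k(A:B)$ consists of the sums of operators $\proj{x}$ with $x$ of Schmidt rank at most $k$ across $A:B$. It is preserved by local completely positive maps. It is the separable cone for $k=1$ and the positive semidefinite cone for $k\ge\min\{d_A,d_B\}$; we also denote the latter case by $k=\infty$. Applying the inverse square root of its $A$ marginal to such a vector $x$ gives a vector of squared norm at most $k$. Hence
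\begin{equation}\label{eq:reduction}
X\le k\,X_A\otimes I_B\qquad\text{for all }X\in\Ent_k .
\end{equation}

The Choi operators of superchannels \cite{CDP,Gour19} form the set
\[
\Sch=\{X_{AB}\ge0:\ \Tr_{B_1}X=Y_{A_0B_0}\otimes I_{A_1}\text{ for some }Y\text{ with }Y_{B_0}=I_{B_0}\}.
\]
Note that $\Tr Y=d_{B_0}$ and $\Tr X=d_{B_0}d_{A_1}$. The $k$-entanglement-breaking superchannels of \cite{GC} are those in $\Sch\cap\Ent_k$. For $J\ge0$ let
\[
v_k(J)=\max\{\ip{X}{J}:X\in\Sch\cap\Ent_k\}.
\]
The restricted extended min-entropy of $B$ given $A$ is $\log d_{B_0}-\log v_k(J_\Phi)$, and $k=\infty$ gives Gour's definition. For $R\in[0,\infty]$ put $k_n=\lfloor2^{nR}\rfloor$. Our object of study is the smoothed entropy per copy,
\[
h_n^\ve(\Phi,R)=\log d_{B_0}-\frac1n\log\ \min_{\Psi:\ \frac12\|\Psi-\Phi^{\otimes n}\|_\diamond\le\ve}v_{k_n}(J_\Psi),
\]
where $\Psi$ ranges over channels and the cut is $A^n:B^n$. The factor $\frac12$ is absent in \cite{GC}, which only rescales $\ve$. Throughout, $\ve\in(0,1)$ is fixed and arbitrary. The flipped entropy of \cite{GC} is obtained by exchanging the labels $A$ and $B$, so our results apply to it after relabeling.

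For a state $\rho$ on $A_0B_0$, let $\omega_\rho=\rho^{1/2}J_\Phi\rho^{1/2}$. This is a state on $AB$ whose $A_0B_0$ marginal is $\rho$. Define
\begin{align}
h(\Phi)&=\min_\rho\big[D(\rho_{B_0}\|\pi_{B_0})+H(B_1|AB_0)_{\omega_\rho}\big],\label{eq:h}\\
h_R(\Phi)&=\min_\rho\big[D(\rho_{B_0}\|\pi_{B_0})+\max\{H(B_1|AB_0)_{\omega_\rho},\,-H(B_0)_\rho-R\}\big].\label{eq:hR}
\end{align}
Thus $h_\infty=h$. We call the minimizers in \eqref{eq:h} \emph{optimal inputs}.

Fix a Stinespring isometry $V:A_0B_0\to A_1B_1E$ of $\Phi$. The vector $(\rho^{1/2}\otimes V)\ket{\phi^+}$ purifies $\omega_\rho$, and we use the same symbol for this purification. Its $A_1B_1E$ marginal is $V\rho^TV^*$, and $H(B_1|AB_0)=-H(B_1|E)$. Setting
\[
c(\rho)=H(B_0)_\rho+H(B_1|E)_{\omega_\rho},\qquad c^*=\max_\rho c(\rho),
\]
we obtain
\begin{equation}\label{eq:c}
h(\Phi)=\log d_{B_0}-c^*,\qquad h_R(\Phi)=\log d_{B_0}-\max_\rho\min\{c(\rho),\,2H(B_0)_\rho+R\}.
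\end{equation}
The function $c$ is continuous and concave, so both are convex programs.

\subsection{Results from the Literature}

\begin{fact}[AEP with strong converse \cite{KRS,TCR,Tom}]\label{f:aep}
Fix a state $\omega_{CB_1}$ and $\ve'<1$. Uniformly over states $\tilde\omega$ with $\frac12\|\tilde\omega-\omega^{\otimes n}\|_1\le\ve'$,
\[
\max\{\ip{Z}{\tilde\omega}:Z\ge0,\ \Tr_{B_1^n}Z=I\}=2^{-H_{\min}(B_1^n|C^n)_{\tilde\omega}}\ge2^{-nH(B_1|C)_\omega-o(n)}.
\]
\end{fact}
This is usually stated for purified distance below one. That covers our case, because $F(\tilde\omega,\omega^{\otimes n})\ge1-\ve'$.

\begin{fact}[Schur--Weyl estimates \cite{CM,Harrow}]\label{f:sw}
The isotypic projectors $P_\lambda$ of the permutation action on $C^{\otimes n}$ are indexed by the at most $\poly$ Young diagrams with $n$ boxes and at most $d_C$ rows. They sum to the identity, commute with permutations, and are real linear combinations of permutation matrices. Let $\bar\lambda=\lambda/n$, and let $m_\lambda$ be the dimension of the irreducible representation of $S_n$ labeled by $\lambda$. Then, for every state $\sigma$ on $C$,
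\[
\Tr P_\lambda\le\poly\,2^{nH(\bar\lambda)},\qquad m_\lambda\ge\frac{2^{nH(\bar\lambda)}}{\poly},\qquad
\Tr[P_\lambda\sigma^{\otimes n}]\le\poly\,2^{-n\|\bar\lambda-\spec\sigma\|_1^2/2},
\]
where $\spec\sigma$ lists the eigenvalues in decreasing order.
\end{fact}

\begin{fact}[Constrained de Finetti reduction \cite{DSW}, {\cite[Theorem 2.3]{LW}}]\label{f:df}
There is a probability measure $d\rho$ on the states of $C$ such that every permutation-invariant state $\xi$ on $C^{\otimes n}$ satisfies $\xi\le\poly\int F(\xi,\rho^{\otimes n})^2\rho^{\otimes n}d\rho$.
\end{fact}

\begin{fact}[State merging \cite{HOW}]\label{f:merge}
Let $\omega_{AB_0B_1}$ be a state and $R'>\max\{0,H(A|B_0)_\omega\}$. There are channels $\mathcal M_n(\cdot)=\sum_\ell K_\ell(\cdot)K_\ell^*\otimes\proj{\ell}_L$ with $K_\ell:A^n\to Q$ and $d_Q\le2^{nR'}$, and channels $\mathcal R_n:QLB_0^n\to A^nB_0^n$, such that $\|\mathcal R_n\mathcal M_n(\omega^{\otimes n})-\omega^{\otimes n}\|_1\to0$.
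\end{fact}
Here $L$ is the classical message of the merging protocol. The system $Q$ is the receiver's half of the entanglement it uses, which we regard as prepared by the sender.

\begin{fact}[Entanglement cost]\label{f:cost}
Let $\rho$ be a bipartite state. If $R>E_C(\rho)$, there are states $\xi_n$ of Schmidt number at most $2^{nR}$ with $\|\xi_n-\rho^{\otimes n}\|_1\to0$ \cite{HHT}. If $0\le R<E_C(\rho)$, there are $C,\gamma>0$ such that $F(\xi,\rho^{\otimes n})\le C2^{-\gamma n}$ for all $n$ and all states $\xi$ of Schmidt number at most $2^{nR}$ \cite[Theorem 8]{Wyd}. In fixed dimension, $E_C$ is continuous \cite{Winter}.
\end{fact}
In stating this we used that the states of Schmidt number at most $k$ are exactly those obtainable from a maximally entangled state of rank $k$ by local operations and classical communication (LOCC). Fact~\ref{f:cost} is needed only in Section~\ref{sec:cost}.

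\section{An AEP for the Extended Min-Entropy}

There are two things to prove. For a lower bound on $h_n^\ve$, we need one channel that is close to $\Phi^{\otimes n}$ on all inputs and has small overlap with every superchannel. For an upper bound, we need to answer each nearby channel with a superchannel of large overlap. We keep track of the Schmidt number in both steps so that they can be reused later.

\subsection{The Smoothed Channel}

Let $t=(\lambda,\mu,\nu)$ be a triple of Young diagrams for $B_0^n$, $E^n$ and $(B_1E)^n$ respectively. The projector $I_{B_1^n}\otimes P_\mu$ is permutation invariant, so it commutes with $P_\nu$. Their product $\Pi_{\mu\nu}$ is therefore a projector. Define
\[
V_t=\Pi_{\mu\nu}V^{\otimes n}P_\lambda,\qquad c(t)=H(\bar\lambda)+H(\bar\nu)-H(\bar\mu),
\]
and let $J_t$ be the Choi operator of $\Tr_{E^n}[V_t(\cdot)V_t^*]$. There are at most $\poly$ triples, $\sum_tV_t=V^{\otimes n}$, and each $J_t$ is permutation invariant. We measure how far $t$ is from being typical for an input $\rho$ by
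\[
\Delta(t,\rho)=\max\big\{\|\bar\lambda-\spec\rho_{B_0}\|_1,\ \|\bar\mu-\spec(\omega_\rho)_E\|_1,\ \|\bar\nu-\spec(\omega_\rho)_{B_1E}\|_1\big\}.
\]
Our first lemma lets us discard the pieces that are typical for no input.

\begin{lemma}\label{lem:atypical}
Let $\xi$ be a permutation-invariant state on $(A_0B_0)^n$ with $P_\lambda\xi P_\lambda=\xi$. There is a state $\rho$ on $A_0B_0$ such that
\[
\Tr[V_t\xi^TV_t^*]\le\poly\,\min\big\{F(\xi,\rho^{\otimes n})^2,\ 2^{-n\Delta(t,\rho)^2/2}\big\}.
\]
In particular, $\|V_t\|^2\le\poly\max_\rho2^{-n\Delta(t,\rho)^2/2}$.
\end{lemma}
\begin{proof}
Since $P_\lambda^T=P_\lambda$, Fact~\ref{f:df} gives a state $\rho$ with
\[
\Tr[V_t\xi^TV_t^*]=\Tr[\Pi_{\mu\nu}V^{\otimes n}\xi^T(V^*)^{\otimes n}]\le\poly\,F(\xi,\rho^{\otimes n})^2\,\Tr[\Pi_{\mu\nu}\,\omega_\rho^{\otimes n}].
\]
The last two factors are each at most one. Measuring $\{P_\lambda,I-P_\lambda\}$ shows that $F(\xi,\rho^{\otimes n})^2\le\Tr[P_\lambda\rho_{B_0}^{\otimes n}]$. Also $\Pi_{\mu\nu}\le P_\mu$ and $\Pi_{\mu\nu}\le P_\nu$. The first claim follows by applying Fact~\ref{f:sw} to whichever diagram attains $\Delta(t,\rho)$.

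For the second claim, suppose $V_t\ne0$. The operator $(V_t^*V_t)^T$ is permutation invariant and supported in the range of $P_\lambda$. Take $\xi$ to be the normalized projector onto its top eigenspace.
\end{proof}

Next we bound the overlap of a single piece with a superchannel. Below, $\Tr P_\lambda$ is the trace on $B_0^n$.

\begin{lemma}\label{lem:piece}
Let $X\in\Sch\cap\Ent_k$ on $n$ copies, with $\Tr_{B_1^n}X=Y\otimes I$. Then $\xi=P_\lambda YP_\lambda/\Tr P_\lambda$ is a state of Schmidt number at most $k$ across $A_0^n:B_0^n$, and
\begin{align}
\ip{X}{J_t}&\le\poly\,2^{nc(t)}\Tr[V_t\xi^TV_t^*]\le\poly\,2^{nc(t)},\label{eq:piece1}\\
\ip{X}{J_t}&\le\poly\,k\,2^{2nH(\bar\lambda)}.\label{eq:piece2}
\end{align}
\end{lemma}
\begin{proof}
The operator $\xi$ has unit trace because $Y_{B_0^n}=I$. It is obtained from $X$ by local completely positive maps, so its Schmidt number is at most $k$.

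For \eqref{eq:piece1} we use the standard duality between the min-entropy and the Hartley entropy \cite{Tom}, in the following form. Let $C=A^nB_0^n$ and $u=(I\otimes V_t)\ket{\phi^+}$. The vector $u$ purifies $J_t$ and satisfies $\Pi_{\mu\nu}u=u$. Put $u'=(J_t)_C^{-1/2}u$, with the inverse taken on the support. The $C$ marginal of $u'$ is a projector. Hence its $B_1^nE^n$ marginal is also a projector, and it lies below $\Pi_{\mu\nu}$. The $CB_1^n$ and $E^n$ marginals of $u'$ have the same norm, which is therefore at most $\|\Tr_{B_1^n}\Pi_{\mu\nu}\|$. Conjugating by $(J_t)_C^{1/2}$ gives
\[
J_t\le\|\Tr_{B_1^n}\Pi_{\mu\nu}\|\ (J_t)_C\otimes I_{B_1^n}.
\]
Now $\Tr_{B_1^n}\Pi_{\mu\nu}$ is permutation invariant and supported in the range of $P_\mu$. Each of its nonzero eigenvalues thus has multiplicity at least $m_\mu$, and
\[
\|\Tr_{B_1^n}\Pi_{\mu\nu}\|\le\frac{\Tr P_\nu}{m_\mu}\le\poly\,2^{n(H(\bar\nu)-H(\bar\mu))}.
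\]
Finally, the superchannel condition gives
\[
\ip{X}{(J_t)_C\otimes I}=\ip{Y\otimes I_{A_1^nB_1^n}}{J_t}=\Tr[V_tY^TV_t^*]=\Tr P_\lambda\cdot\Tr[V_t\xi^TV_t^*].
\]
Together with Fact~\ref{f:sw} and $\|V_t\|\le1$, this proves \eqref{eq:piece1}.

For \eqref{eq:piece2}, note that $J_t=P_\lambda J_tP_\lambda$ and $\Tr_{A_1^nB_1^n}J_t=(V_t^*V_t)^T\le I_{A_0^n}\otimes P_\lambda$. The operator $P_\lambda XP_\lambda$ is in $\Ent_k$, and its $A^n$ marginal is $\Tr P_\lambda\cdot\xi_{A_0^n}\otimes I_{A_1^n}$. By \eqref{eq:reduction},
\[
\ip{X}{J_t}\le k\Tr P_\lambda\,\ip{\xi_{A_0^n}\otimes I_{B_0^n}}{I_{A_0^n}\otimes P_\lambda}=k(\Tr P_\lambda)^2 .\qedhere
\]
\end{proof}

We now reassemble the typical pieces into a channel. Let $T_n$ be the set of $t$ such that $\Delta(t,\rho)\le n^{-1/4}$ for some $\rho$, and put $W=\sum_{t\in T_n}V_t$. By Lemma~\ref{lem:atypical},
\[
\eta_n:=\|W-V^{\otimes n}\|\le\poly\,2^{-\sqrt n/4}\to0 .
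\]
For large $n$, the operator $M=I-W^*W/(1+\eta_n)^2$ satisfies $0\le M\le4\eta_nI\le I$. Therefore
\[
\Psi_n(\cdot)=(1+\eta_n)^{-2}\Tr_{E^n}[W(\cdot)W^*]+\Tr[M(\cdot)]\,\pi_{A_1^nB_1^n}
\]
is a channel, and $\|\Psi_n-\Phi^{\otimes n}\|_\diamond=O(\eta_n)$. By Cauchy--Schwarz, the Choi operator of the first term is at most $|T_n|\sum_{t\in T_n}J_t$. That of the second is at most $I/(d_{A_1}d_{B_1})^n$. Since $\Tr X=(d_{B_0}d_{A_1})^n$ for $X\in\Sch$, we have for every $k$
\begin{equation}\label{eq:assemble}
v_k(J_{\Psi_n})\le\poly\max_{t\in T_n}v_k(J_t)+(d_{B_0}/d_{B_1})^n .
\end{equation}

\begin{proposition}\label{prop:lower}
For every bipartite channel $\Phi$ and every $R\in[0,\infty]$,
\[
\liminf_{n\to\infty}h_n^\ve(\Phi,R)\ge h_R(\Phi).
\]
\end{proposition}
\begin{proof}
For $t\in T_n$, choose $\rho$ with $\Delta(t,\rho)\le n^{-1/4}$. Uniform continuity of the Shannon entropy gives $c(t)=c(\rho)+o(1)$ and $H(\bar\lambda)=H(B_0)_\rho+o(1)$, uniformly in $t$. By Lemma~\ref{lem:piece} and \eqref{eq:c},
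\[
v_{k_n}(J_t)\le2^{n(\log d_{B_0}-h_R(\Phi))+o(n)}.
\]
Taking $\rho=\pi$ in \eqref{eq:hR} shows $h_R(\Phi)\le\log d_{B_1}$, so the last term of \eqref{eq:assemble} obeys the same bound. As $\Psi_n$ lies in the smoothing ball for large $n$, the claim follows.
\end{proof}

\subsection{Superchannels from Decoders}

For the other direction, we turn a feasible point $Z$ of the ordinary min-entropy program into a superchannel.

\begin{lemma}\label{lem:decoder}
Let $\varrho$ be a state on $A_0B_0$, and let $Z_{AB}\ge0$ satisfy $\Tr_{B_1}Z=I$. If $\varrho^{1/2}Z\varrho^{1/2}\in\Ent_k$, then for every channel $\Psi$,
\[
v_k(J_\Psi)\ge\frac{\ip{Z}{\varrho^{1/2}J_\Psi\varrho^{1/2}}}{\|\varrho_{B_0}\|}.
\]
\end{lemma}
\begin{proof}
Let $b=\|\varrho_{B_0}\|$ and
\[
X=b^{-1}\varrho^{1/2}Z\varrho^{1/2}+\pi_{A_0}\otimes I_{A_1}\otimes(I-\varrho_{B_0}/b)\otimes\pi_{B_1}.
\]
The second term is a positive product operator, so $X\in\Ent_k$. Moreover $\Tr_{B_1}X=Y\otimes I_{A_1}$ for $Y=\varrho/b+\pi_{A_0}\otimes(I-\varrho_{B_0}/b)$, and $Y_{B_0}=I$. Thus $X\in\Sch$, and its first term gives the bound.
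\end{proof}

To make $\|\varrho_{B_0}\|$ small we truncate the input. Given $\rho$, let $G$ project onto the eigenspaces of $\rho_{B_0}^{\otimes n}$ with eigenvalue at most $2^{-nH(B_0)_\rho+n^{2/3}}$. Let $\varrho_n$ be $G\rho^{\otimes n}G$, normalized. By Chebyshev's inequality and the gentle measurement lemma, $\|\varrho_n-\rho^{\otimes n}\|_1\to0$. By the Powers--St{\o}rmer inequality, the distance between the unit vectors $(\varrho_n^{1/2}\otimes I)\ket{\phi^+}$ and $((\rho^{\otimes n})^{1/2}\otimes I)\ket{\phi^+}$ also tends to zero. Consequently, uniformly over channels $\Psi$ in the smoothing ball,
\begin{equation}\label{eq:truncate}
\|(\varrho_n)_{B_0^n}\|\le2^{-nH(B_0)_\rho+o(n)},\qquad
\tfrac12\big\|\varrho_n^{1/2}J_\Psi\varrho_n^{1/2}-\omega_\rho^{\otimes n}\big\|_1\le\ve+o(1).
\end{equation}

\begin{theorem}\label{thm:aep}
For every bipartite channel $\Phi$ and every $\ve\in(0,1)$,
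\[
\lim_{n\to\infty}h_n^\ve(\Phi,\infty)=h(\Phi).
\]
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, let $\rho$ be an optimal input and let $\Psi$ be in the smoothing ball. Apply Fact~\ref{f:aep} to $\varrho_n^{1/2}J_\Psi\varrho_n^{1/2}$ with $\ve'=(1+\ve)/2$, and use the resulting $Z$ in Lemma~\ref{lem:decoder}. By \eqref{eq:truncate}, $v_\infty(J_\Psi)\ge2^{nc(\rho)-o(n)}$ uniformly in $\Psi$.
\end{proof}

Trivial inputs recover the AEP for states, and trivial $B_0$ and $A_1$ recover the channel entropy of \cite{GW}. Both $H(B_0)$ and $H(B_1|E)$ are subadditive, so $h$ is additive under tensor products of channels.

In general, $h$ is neither the worst-case conditional entropy nor the conditional entropy of the Choi state. For example, let $A$ be trivial and consider the classical binary channel that sends $0$ to $0$ and $1$ to a uniform bit. Those two quantities are $0$ and $1/2$. By concavity and phase covariance a diagonal input is optimal, so $h=1-\max_p[h_2(p)-p]=\log(4/3)$.

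\section{Separable Cone Sufficient for Dimension-Preserving Unitaries}

We now ask when Proposition~\ref{prop:lower} is tight at finite $R$. The operator $Z$ in Lemma~\ref{lem:decoder} describes a decoder that acts jointly on $A$ and $B_0$. Suppose Alice first transfers $A$ to Bob by state merging. Only the quantum part of her message then contributes to the Schmidt number of $Z$. If that part is too large, we measure the excess and lose one bit of entropy per measured qubit.

\begin{theorem}\label{thm:merge}
For every bipartite channel $\Phi$, every $R\in[0,\infty)$ and every product state $\rho=\rho_{A_0}\otimes\rho_{B_0}$,
\[
\limsup_{n\to\infty}h_n^\ve(\Phi,R)\le D(\rho_{B_0}\|\pi_{B_0})+H(B_1|AB_0)_{\omega_\rho}+\big(H(A|B_0)_{\omega_\rho}-R\big)_+ .
\]
\end{theorem}
\begin{proof}
Fix $R'>\max\{0,H(A|B_0)_{\omega_\rho}\}$, and take $\mathcal M_n$ and $\mathcal R_n$ from Fact~\ref{f:merge}. Let $\Psi$ be in the smoothing ball and $\tilde\omega=\varrho_n^{1/2}J_\Psi\varrho_n^{1/2}$. By \eqref{eq:truncate}, the state $\mathcal R_n\mathcal M_n(\tilde\omega)$ is within trace distance $\ve+o(1)$ of $\omega_\rho^{\otimes n}$. Fact~\ref{f:aep} gives $Z'\ge0$ with $\Tr_{B_1^n}Z'=I$ and
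\[
\sum_\ell\ip{K_\ell^*Z_\ell K_\ell}{\tilde\omega}=\ip{Z'}{\mathcal R_n\mathcal M_n(\tilde\omega)}\ge2^{-nH(B_1|AB_0)-o(n)},
\]
where $Z_\ell=\langle\ell|\mathcal R_n^*(Z')\ket{\ell}$. Since $\mathcal R_n^*$ is unital, $\Tr_{B_1^n}Z_\ell=I_{QB_0^n}$.

Write $I_Q$ as a sum of $m=\lceil d_Q/k_n\rceil$ orthogonal projectors $G_j$ of rank at most $k_n$, and define
\[
Z=\sum_{\ell,j}K_\ell^*G_jZ_\ell G_jK_\ell .
\]
Each summand has an $A^n$ marginal of rank at most $k_n$, so $Z\in\Ent_{k_n}$. Also $\Tr_{B_1^n}Z=\sum_\ell K_\ell^*K_\ell\otimes I=I$. The pinching inequality $Z_\ell\le m\sum_jG_jZ_\ell G_j$ gives
\[
\ip{Z}{\tilde\omega}\ge m^{-1}2^{-nH(B_1|AB_0)-o(n)}.
\]
Because $\rho$ is a product state, so is $\varrho_n$, and conjugation by $\varrho_n^{1/2}$ preserves $\Ent_{k_n}$. Lemma~\ref{lem:decoder} and \eqref{eq:truncate} now give
\[
v_{k_n}(J_\Psi)\ge2^{n(c(\rho)-(R'-R)_+)-o(n)},
\]
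uniformly in $\Psi$. Letting $R'$ decrease to its lower limit completes the proof.
\end{proof}

For isometric channels the two bounds have the same form, which determines the entire dependence on $R$ in the following cases.

\begin{corollary}\label{cor:iso}
Let $\Phi$ be an isometric channel and $R\in[0,\infty)$. If the minimum in \eqref{eq:hR} is attained at a product state, then $\lim_nh_n^\ve(\Phi,R)=h_R(\Phi)$. In particular:
\begin{enumerate}
\item If $\Phi$ is isometric, $A_0$ is trivial, and $\mathcal N=\Tr_{A_1}\circ\,\Phi$, then
\[
\lim_{n\to\infty}h_n^\ve(\Phi,R)=\log d_{B_0}-\max_\rho\big[H(\rho)+\min\{H(\mathcal N(\rho)),\,H(\rho)+R\}\big].
\]
\item If $\Phi$ is unitary, then
\[
\lim_{n\to\infty}h_n^\ve(\Phi,R)=-\min\{\log d_{B_1},\ \log d_{B_0}+R\}.
\]
When $d_{B_1}\le d_{B_0}$, this equals $h(\Phi)$ already for the separable cone, $R=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
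The state $\omega_\rho$ is pure on $AB$. Hence $H(B_1|AB_0)=-H(B_1)$ and $H(A|B_0)=H(B_1)-H(B_0)$. The bound of Theorem~\ref{thm:merge} is then the objective in \eqref{eq:hR}, and Proposition~\ref{prop:lower} supplies the matching lower bound. If $A_0$ is trivial, every input is a product state, and we rename $\rho^T$ as $\rho$. If $\Phi$ is unitary, the product state $\pi_{A_0B_0}$ maximizes $H(B_0)$ and $H(B_1)$ at once.
\end{proof}

\begin{remark}
Let all four systems have dimension $d$. Item 2 shows that the identity channel does not exhibit the anti-standard AEP attributed to it in \cite{GC}. This can be checked on one copy. By Theorem~\ref{thm:aep} the unrestricted rate is $-\log d$, corresponding to an overlap of $d^2$. The product superchannel $\pi_{A_0}\otimes I_{A_1}\otimes\proj{\phi^+}_{B_0B_1}$ already attains it.

Reading the identity as the swap, $A_0\to B_1$ and $B_0\to A_1$, does not help. If $\{\beta_j\}$ is a Bell basis, then $\sum_j\proj{\beta_j}_{A_0A_1}\otimes\proj{\bar\beta_j}_{B_1B_0}$ is a separable element of $\Sch$ that has overlap $d^2$ with the swap.
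\end{remark}

\section{The Entanglement Cost of an Optimal Input Is Necessary}\label{sec:cost}

Theorem~\ref{thm:merge} is limited to product inputs. We now show that entangled inputs create a further obstruction. The marginal $Y$ of a superchannel plays the part of the input, so to attain the unrestricted value it has to resemble many copies of an optimal one.

\begin{theorem}\label{thm:cost}
Let $\Phi$ be a bipartite channel and $R\in[0,\infty)$. If $\liminf_nh_n^\ve(\Phi,R)=h(\Phi)$, then some optimal input $\rho$ satisfies
\[
R\ge\max\big\{E_C(\rho),\ -H(B_1|AB_0)_{\omega_\rho}-H(B_0)_\rho\big\},
\]
where $E_C$ is taken across $A_0:B_0$.
\end{theorem}
\begin{proof}
We always have $c^*\ge c(\pi)\ge\log(d_{B_0}/d_{B_1})$. If equality holds throughout, then $\pi$ is optimal, $E_C(\pi)=0$, and $H(B_1|AB_0)_{\omega_\pi}=\log d_{B_1}$, so the claim holds. Assume from now on that $c^*>\log(d_{B_0}/d_{B_1})$.

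By hypothesis, $v_{k_n}(J_{\Psi_n})\ge2^{nc^*-o(n)}$ along a subsequence, to which we restrict. By \eqref{eq:assemble}, there are $t_n=(\lambda_n,\mu_n,\nu_n)\in T_n$ and $X_n\in\Sch\cap\Ent_{k_n}$ with
\[
\ip{X_n}{J_{t_n}}\ge2^{nc^*-o(n)}.
\]
Averaging over permutations, we may take $X_n$ to be permutation invariant. Let $\xi_n$ be the associated state from Lemma~\ref{lem:piece}. Since $t_n\in T_n$, we have $c(t_n)\le c^*+o(1)$. Inequalities \eqref{eq:piece1} and \eqref{eq:piece2} therefore force
\[
c(t_n)\to c^*,\qquad\Tr[V_{t_n}\xi_n^TV_{t_n}^*]\ge2^{-o(n)},\qquad R+2H(\bar\lambda_n)\ge c^*-o(1).
\]
Lemma~\ref{lem:atypical} provides states $\rho_n$ with $\Delta(t_n,\rho_n)\to0$ and
\begin{equation}\label{eq:fid}
F(\xi_n,\rho_n^{\otimes n})\ge2^{-o(n)}.
\end{equation}
Pass to a further subsequence on which $\rho_n\to\rho$. By continuity, $c(\rho)=c^*$ and $R\ge c(\rho)-2H(B_0)_\rho$. So $\rho$ is optimal and satisfies the second of the claimed bounds.

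It remains to show $E_C(\rho)\le R$. Fact~\ref{f:cost} concerns a fixed target, so we first remove the dependence of $\rho_n$ on $n$. Fix $s\in(0,1/2)$ and let $\rho'=(1-s)\rho+s\pi$. For large $n$ we can write $\rho'=(1-s)\rho_n+s\sigma_n$ with $\sigma_n$ a state. Apply to each copy the channel that replaces it by $\sigma_n$ with probability $s$. This sends $\rho_n^{\otimes n}$ to $\rho'^{\otimes n}$. It sends $\xi_n$ to $\xi_n'+\xi_n''$, where $\xi_n'$ collects the terms with at most $2sn$ replacements.

The Schmidt number of $\xi_n'$ is at most $k_nd_{B_0}^{2sn}$, and Hoeffding's inequality gives $\Tr\xi_n''\le e^{-2s^2n}$. Using \eqref{eq:fid}, monotonicity of the fidelity, and subadditivity of $\Tr\sqrt{\cdot}$ on positive operators,
\[
2^{-o(n)}\le F(\xi_n'+\xi_n'',\rho'^{\otimes n})\le F(\xi_n',\rho'^{\otimes n})+e^{-s^2n}.
\]
Normalizing $\xi_n'$ can only increase the fidelity, so Fact~\ref{f:cost} implies $E_C(\rho')\le R+2s\log d_{B_0}$. Letting $s\to0$ and using the continuity of $E_C$ completes the proof.
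\end{proof}

By Corollary~\ref{cor:iso}, the second term in the maximum is the exact threshold for unitaries with $d_{B_1}\ge d_{B_0}$. The first term is the exact threshold for the following channels, which test for a subspace and output a random bit if the test fails.

\begin{proposition}\label{prop:test}
Let $\Lambda$ be a projector on $A_0B_0$. Suppose that the set $\mathcal O$ of states $\rho$ with $\Lambda\rho\Lambda=\rho$ and $\rho_{B_0}=\pi_{B_0}$ is nonempty. Let $A_1$ be trivial, let $B_1$ be a qubit, and let
\[
J_\Phi=\Lambda\otimes\proj0+(I-\Lambda)\otimes\pi_{B_1},\qquad R^*=\min_{\rho\in\mathcal O}E_C(\rho).
\]
Then $h(\Phi)=0$. If $R>R^*$ then $h_n^\ve(\Phi,R)\to0$, and if $0\le R<R^*$ then $\liminf_nh_n^\ve(\Phi,R)>0$.
\end{proposition}
\begin{proof}
The state $\omega_\rho$ is classical on $B_1$, with blocks $\frac12\rho^{1/2}(I\pm\Lambda)\rho^{1/2}$. So $H(B_1|AB_0)\ge0$, with equality exactly when the blocks are orthogonal. The first block has the same support as $\rho$. Equality therefore holds exactly when the second block vanishes, that is, when $\Lambda\rho\Lambda=\rho$. Hence $h(\Phi)=0$ and the set of optimal inputs is $\mathcal O$. The case $R<R^*$ follows from Theorem~\ref{thm:cost}.

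Let $R>E_C(\rho)$ with $\rho\in\mathcal O$, and take $\xi_n$ from Fact~\ref{f:cost}. Let $G$ project onto the eigenspaces of $(\xi_n)_{B_0^n}$ with eigenvalue at most $2d_{B_0}^{-n}$. Then
\[
\Tr[(I-G)\xi_n]\le2\Tr\big[(I-G)\big((\xi_n)_{B_0^n}-\pi_{B_0^n}\big)\big]\to0.
\]
So the normalization $\varrho$ of $G\xi_nG$ satisfies $\Tr[\varrho\Lambda^{\otimes n}]\to1$ and $\|\varrho_{B_0^n}\|\le(2+o(1))d_{B_0}^{-n}$. For $Z=I\otimes\proj0^{\otimes n}$ we have $\varrho^{1/2}Z\varrho^{1/2}=\varrho\otimes\proj0^{\otimes n}\in\Ent_{k_n}$. Lemma~\ref{lem:decoder} gives $v_{k_n}(J_\Psi)\ge\frac12(1-\ve-o(1))d_{B_0}^n$ for every $\Psi$ in the smoothing ball. Thus $\limsup_nh_n^\ve(\Phi,R)\le0$, and Proposition~\ref{prop:lower} gives the reverse bound.
\end{proof}

For example, let $\Lambda$ project onto the antisymmetric subspace. Twirling is an LOCC operation, so $R^*$ is the entanglement cost of the antisymmetric state. Any formula for the threshold of a general channel must therefore evaluate this cost as a special case.

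\section{The Largest Anti-Standard AEP}

We finish by determining, to within one bit in the dimensions of Theorem~\ref{thm:witness}, how much a restriction on the cone can change the entropy rate. Let $N=\min\{d_A,d_B\}$, the largest Schmidt number possible on one copy. We begin with an upper bound for all channels.

\begin{proposition}\label{prop:ceiling}
For every bipartite channel $\Phi$ and every $0\le R<\log N$,
\[
\limsup_{n\to\infty}h_n^\ve(\Phi,R)-h(\Phi)\le\log N-R .
\]
\end{proposition}
\begin{proof}
Let $m=\lfloor nR/\log N\rfloor$, so that $N^m\le k_n$. Given $X\in\Sch$ on $n$ copies, completely dephase $n-m$ copies of the smaller of $A$ and $B$ in the computational basis. Call the result $X'$. The dephasing is a mixture of unitaries that factor over the four registers, and each such unitary preserves $\Sch$. So $X'\in\Sch\cap\Ent_{N^m}$. The pinching inequality gives $X\le N^{n-m}X'$. Hence $v_{k_n}(J)\ge N^{m-n}v_\infty(J)$ for all $J\ge0$, and the claim follows from Theorem~\ref{thm:aep}.
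\end{proof}

To approach this bound, we use a channel that gives a useful output only on a maximally entangled input. A superchannel must then use entanglement both to supply that input and to process the output.

\begin{theorem}\label{thm:witness}
Let $d_{A_0}=d_{B_0}=d_{B_1}=d\ge2$ and $d_{A_1}=a\le d$, so that $N=ad$. Let $\tau=\proj{\phi^+}/d$ on $A_0B_0$, and let $\sigma$ be a maximally entangled state of Schmidt rank $a$ on $A_1B_1$. Define $\Phi$ by
\[
J_\Phi=\tau\otimes\sigma+(I-\tau)\otimes\pi_{A_1B_1}.
\]
Then $h(\Phi)=-\log a$, and for every $0\le R<\log N$,
\begin{equation}\label{eq:gap}
\liminf_{n\to\infty}h_n^\ve(\Phi,R)-h(\Phi)\ge\log N-\max_{p\in[0,1]}\min\{p\log N,\ R+h_2(p)\}.
\end{equation}
The right-hand side is strictly positive and at least $\log N-R-1$. For $a=1$, the channel is a one-way LOCC measurement.
\end{theorem}
\begin{proof}
For $S\subseteq\{1,\dots,n\}$ let $\Lambda_S=\tau^{\otimes S}\otimes(I-\tau)^{\otimes S^c}$. These projectors sum to the identity, and
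\[
J_\Phi^{\otimes n}=\sum_SJ_S,\qquad J_S=\Lambda_S\otimes\sigma^{\otimes S}\otimes\pi_{A_1B_1}^{\otimes S^c}.
\]
Let $X\in\Sch\cap\Ent_k$, so that $\Tr X=N^n$ and $\Tr Y=d^n$. We bound the sets of size $s$ in two ways.

First, $\sigma\le a\,\pi_{A_1}\otimes I_{B_1}$ and $\pi_{A_1B_1}=d^{-1}\pi_{A_1}\otimes I_{B_1}$. The superchannel condition gives
\[
\sum_{|S|=s}\ip{X}{J_S}\le a^sd^{s-n}\sum_{|S|=s}\Tr[Y\Lambda_S]\le N^s .
\]
Second, $J_S\le N^{s-n}(\tau\otimes\sigma)^{\otimes S}\otimes I$, and $(\tau\otimes\sigma)^{\otimes S}$ is maximally entangled of rank $N^s$. Applying \eqref{eq:reduction} to the marginal of $X$ on the copies in $S$ gives
\[
\ip{X}{J_S}\le N^{s-n}\cdot kN^{-s}\Tr X=k .
\]
Combining the two,
\begin{equation}\label{eq:layers}
v_k(J_\Phi^{\otimes n})\le\sum_{s=0}^n\min\Big\{N^s,\ \binom nsk\Big\}.
\end{equation}
Smoothing only increases the entropy. So \eqref{eq:layers} with $k=\infty$ and Theorem~\ref{thm:aep} give $h(\Phi)\ge\log d-\log N=-\log a$. The input $\rho=\tau$ attains this value, since $\omega_\tau=\tau\otimes\sigma$. Taking $k=k_n$ in \eqref{eq:layers} and using $\binom ns\le2^{nh_2(s/n)}$ proves \eqref{eq:gap}.

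The minimum in \eqref{eq:gap} is at most $R+1$. It is also strictly below $\log N$, by its first entry if $p<1$ and by its second if $p=1$. It is continuous in $p$, so its maximum is below $\log N$ too.

Finally, let $a=1$ and choose the basis of $B_1$ so that $\sigma=\proj0$. Then $\Phi$ measures $A_0B_0$, with POVM element $(I-\tau)/d$ for each outcome $j\ne0$. To implement it, Alice and Bob measure in the bases given by a Haar-random unitary $U$ and its conjugate $\bar U$. Alice sends $U$ and her outcome to Bob, who computes the difference of the outcomes modulo $d$. For $j\ne0$, the POVM element of difference $j$ is invariant under $U\otimes\bar U$, orthogonal to $\tau$, and of trace $d$. It therefore equals $d(I-\tau)/(d^2-1)$. Bob outputs the difference with probability $1-d^{-2}$ and outputs $0$ otherwise, which gives the required POVM.
\end{proof}

For $a=d$, the theorem gives an anti-standard AEP at every rate below $2\log d$. Exchanging $A$ and $B$ gives the same range for the flipped entropy. Neither range can be extended, since at rate $2\log d$ the cone is the whole positive semidefinite cone. For $a=1$, the channel has a classical output and creates no entanglement, and it still requires the maximal rate.

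\section{Conclusion}

We have identified the limit of the smoothed extended min-entropy for all finite-dimensional bipartite channels, answering a question of \cite{GC}. We have also found two reasons why a cone of bounded Schmidt number can fail to reproduce that limit. One is the cost of merging Alice's systems into Bob's, which accounts for the whole effect for unitaries and for isometries with trivial $A_0$. The other is the entanglement cost of the optimal input, which fixes the threshold for the subspace tests of Proposition~\ref{prop:test}.

We have not determined the restricted limit for a general channel, nor shown that it always exists. For noisy channels, Proposition~\ref{prop:lower} and Theorem~\ref{thm:merge} can differ even at a product input. For isometries whose optimal inputs are all correlated, it is not clear how the two costs combine. A first step would be to decide whether Theorem~\ref{thm:merge} extends from product inputs to separable ones.

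\end{document}
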